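# An Elementary Proof of Convergence for Learning under Congestion Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Melo (2011) on Logit learning by finitely many players on parallel links with marginal cost tolls. Its hypothesis is $\omega\delta<1$, where $\omega$ aggregates the Logit parameters and $\delta$ is the largest increment of travel time. An example shows that the theorem, as printed, is false for general convex travel times. It holds when $\delta$ is replaced by $\delta_*$, half the largest increment of travel time plus toll. The two hypotheses coincide for affine travel times and for two players, and the constant 1 cannot be increased. Assuming $\omega\delta_*<1$, we give a short proof of all three conclusions: the rest point is unique, it is a global attractor, and learning converges to it almost surely. The proof uses neither stochastic approximation theory nor martingale theory.

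## 1. Introduction

A driver who joins a route delays everyone already on it, and the remedy of Pigou (1920) is to charge her for that delay. Melo (2011) studies these tolls when drivers follow the learning rule of Cominetti, Melo, and Sorin (2010). Each driver holds a perception of every route, makes a Logit choice, and revises only the perception of the route she used. Melo's Theorem 1 asserts that, if congestion effects are small, the mean dynamics has a unique rest point, which is a global attractor and the almost sure limit of the perceptions.

The known arguments for results of this kind start from a contraction in the maximum norm and then call on a limit theorem to control the noise. Melo (2011) and Cominetti, Melo, and Sorin (2010) use nonsmooth Lyapunov functions for the mean dynamics, as does Bravo (2016) for a related rule. They return to the random process through the theory in Benaïm (1999), which involves martingale estimates, asymptotic pseudotrajectories and their limit sets. Tsitsiklis (1994) treats the random process directly, using supermartingale convergence and an induction over shrinking boxes. Chen et al. (2020) smooth the norm with a Moreau envelope, which can be combined with the convergence theorem for almost supermartingales (see Nguyen et al. 2026).

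In this paper, global attraction and almost sure convergence both come from one inequality for a polynomial, the sum of a high even power of the errors. Integrating the inequality gives the first. Summing its expectation gives the second. Apart from calculus, we need only Banach's fixed point theorem and monotone convergence.

Two remarks are in order. The first concerns the statement. Lemma 2 of Melo (2011) omits a term produced by the curvature of travel times, and Proposition 1 below shows that his theorem fails as printed. We therefore prove it with that term restored. Our statement is identical to his in every game for which the bound in his Lemma 2 is true. The corrected statement is not new: it is Theorem 10 of Cominetti, Melo, and Sorin (2010), as quoted by Dumett and Cominetti (2018), applied to the tolled costs. Our contributions are the proof and the counterexample.

The second remark concerns the origin of the ideas. Lemma 1 is the contraction estimate of Cominetti, Melo, and Sorin (2010), which we reprove. The closest precedent for our Lyapunov function is Lee and Na (2024), who build on Borkar and Soumyanath (1997). They use sums of even powers for Q-learning with constant update rates, cancel the rates with weights, and obtain almost sure convergence from stochastic approximation theory. Here the rates depend on the state, so fixed weights cannot cancel them. We observe that no weights are needed once the power is large enough. The last step of our proof is a lemma on sequences from Alber, Iusem, and Solodov (1998), which we verify directly by squaring.

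Section 2 sets out the model. Section 3 proves the convergence theorem and then gives the counterexample. Section 4 comments on the scope of the argument.

## 2. Tolls, Learning and the Adaptive Dynamics

There are $N\ge2$ players $i\in\mathcal P$ and $M$ routes $r\in\mathcal R$. The travel time $c^r_u$ of route $r$ is increasing and convex in its load $u\in\{1,\dots,N\}$. Write $\Delta c^r_u=c^r_u-c^r_{u-1}$. With the marginal cost toll included, a user of route $r$ pays

$$\tilde c^r_1=c^r_1,\qquad \tilde c^r_u=c^r_u+(u-1)\Delta c^r_u\quad(u\ge2).$$

The state is a vector of perceptions $x=(x^{ir})\in\mathbb R^{NM}$, and $\|\cdot\|$ denotes the maximum norm. The initial state $x_0$ is fixed and arbitrary. At stage $n$ the players choose independently given the past. Player $i$ takes route $r$ with probability $\sigma^{ir}(x^i_n)$, where

$$\sigma^{ir}(x^i)=\frac{\exp(\beta_ix^{ir})}{\sum_{a\in\mathcal R}\exp(\beta_ix^{ia})},\qquad\beta_i>0.$$

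Put $w^{ir}_n=-\tilde c^r_u$ if player $i$ took route $r$ and its load was $u$, and $w_n^{ir}=x_n^{ir}$ if she took another route. The *learning process* is

$$x_{n+1}=x_n+\gamma_n(w_n-x_n),\tag{1}$$

where the given numbers $\gamma_n\in(0,1)$ satisfy $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

For a profile $\pi$ of mixed strategies, let $U^r_i$ be the number of players other than $i$ on route $r$, and set

$$\bar F^{ir}(\pi)=-\mathbb E\big[\tilde c^r_{U^r_i+1}\big].$$

Let $\bar C(x)$ be the value of $\bar F$ at the profile $\pi^{jr}=\sigma^{jr}(x^j)$. Then $\mathbb E(w_n-x_n\mid x_n)=f(x_n)$, where $f$ is the smooth vector field of the *adaptive dynamics*

$$\dot x^{ir}=f^{ir}(x)=\sigma^{ir}(x^i)\big[\bar C^{ir}(x)-x^{ir}\big].\tag{2}$$

Because $\sigma^{ir}>0$, the rest points of (2) are exactly the fixed points of $\bar C$. We call a rest point a *global attractor* if it is Lyapunov stable and attracts every bounded set uniformly.

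## 3. Global Convergence by a Polynomial Lyapunov Function

The relevant parameters are

$$\omega=\max_i\sum_{j\ne i}\beta_j,\qquad \delta=\max_{r,\,u\ge2}\Delta c^r_u,\qquad \delta_*=\frac12\max_{r,\,u\ge2}\big|\tilde c^r_u-\tilde c^r_{u-1}\big|.$$

The definition of the tolls gives

$$\tilde c^r_u-\tilde c^r_{u-1}=2\Delta c^r_u+(u-2)\big(\Delta c^r_u-\Delta c^r_{u-1}\big),\tag{3}$$

where the last term is absent for $u=2$. Hence $\delta_*\ge\delta$, with equality if travel times are affine or if $N=2$.

**LEMMA 1:** *For all $x,y$, we have $\|\bar C(x)-\bar C(y)\|\le\omega\delta_*\|x-y\|$.*

*Proof:* Let $h=y-x$ and $\pi^{jr}(t)=\sigma^{jr}(x^j+th^j)$. Then

$$|\dot\pi^{jr}|=\beta_j\pi^{jr}\Big|\sum_{a\ne r}\pi^{ja}(h^{jr}-h^{ja})\Big|\le2\beta_j\pi^{jr}(1-\pi^{jr})\|h\|\le\tfrac12\beta_j\|h\|.$$

The function $\bar F^{ir}$ depends only on $(\pi^{jr})_{j\ne i}$. Conditioning on whether $j$ uses $r$ shows that it is affine in $\pi^{jr}$, with slope

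$$-\mathbb E\big[\tilde c^r_{U^r_{ij}+2}-\tilde c^r_{U^r_{ij}+1}\big],\tag{4}$$

where $U^r_{ij}$ counts the players other than $i,j$ on $r$. This slope has absolute value at most $2\delta_*$. By the chain rule, $|\frac{d}{dt}\bar F^{ir}(\pi(t))|\le\omega\delta_*\|h\|$, and we integrate over $[0,1]$. ■

**THEOREM 1:** *If $\omega\delta_*<1$, then (2) has exactly one rest point $\bar x$. This point is a global attractor, and from every initial state the process (1) converges to it almost surely.*

*Proof:* By Lemma 1 and Banach's theorem, $\bar C$ has a unique fixed point $\bar x$.

Take any cube $Q=[-L,L]^{NM}$ with $L>\max_{r,u}|\tilde c^r_u|$ that contains the initial state. If $x_n\in Q$, then $w_n\in Q$, so $x_{n+1}\in Q$ by convexity. Solutions of (2) also stay in $Q$, since $f$ points strictly inward on each face. Lemma 2 below gives an even integer $q\ge2$ and a number $\lambda>0$ such that

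$$\Phi(x)=\sum_{i,r}(x^{ir}-\bar x^{ir})^q\quad\text{satisfies}\quad\langle\nabla\Phi,f\rangle\le-\lambda\Phi\ \text{ on }Q.\tag{5}$$

Along (2) we therefore have $\Phi(x(t))\le e^{-\lambda t}\Phi(x(0))$. Since $\Phi(x)^{1/q}$ is the $\ell^q$ distance from $x$ to $\bar x$, and $L$ is as large as we please, $\bar x$ is a global attractor.

For the process, write $\Phi_n=\Phi(x_n)$. The first and second derivatives of $\Phi$ are bounded on $Q$, and $\|w_n-x_n\|\le2L$. Taylor's formula thus gives a deterministic constant $K$ with

$$|\Phi_{n+1}-\Phi_n|\le K\gamma_n,\qquad \Phi_{n+1}-\Phi_n\le\gamma_n\langle\nabla\Phi(x_n),w_n-x_n\rangle+K\gamma_n^2.\tag{6}$$

Take expectations in the second inequality and use (5):

$$\lambda\gamma_n\mathbb E\Phi_n\le\mathbb E\Phi_n-\mathbb E\Phi_{n+1}+K\gamma_n^2.$$

Summing over $n$ shows that $\sum_n\gamma_n\Phi_n$ has finite expectation, so it is finite almost surely. On any path where it is finite, the first inequality in (6) gives

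$$\sum_n\big|\Phi_{n+1}^2-\Phi_n^2\big|\le\sum_nK\gamma_n\,(2\Phi_n+K\gamma_n)<\infty.$$

Hence $\Phi_n^2$ converges, and so does $\Phi_n\ge0$. The limit is zero, because $\sum_n\gamma_n\Phi_n<\infty$ while $\sum_n\gamma_n=\infty$. Thus $x_n\to\bar x$. ■

**LEMMA 2:** *Let $\kappa=\omega\delta_*<1$, let $\bar x$ be the fixed point of $\bar C$, and let $Q$ be compact. Then (5) holds for some even $q\ge2$ and some $\lambda>0$.*

*Proof:* Let $\epsilon>0$ be a lower bound for all the $\sigma^{ir}$ on $Q$. Fix $x\in Q$ and put $z=x-\bar x$ and $m=\|z\|$. Lemma 1 gives $|\bar C^{ir}(x)-\bar x^{ir}|\le\kappa m$. So, for even $q$,

$$(z^{ir})^{q-1}f^{ir}(x)\le\sigma^{ir}(x^i)\,|z^{ir}|^{q-1}\big(\kappa m-|z^{ir}|\big).$$

The right side can be positive only if $|z^{ir}|<\kappa m$, so it never exceeds $(\kappa m)^q$. At a coordinate with $|z^{ir}|=m$, it is at most $-\epsilon(1-\kappa)m^q$. Adding over the coordinates,

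$$\langle\nabla\Phi(x),f(x)\rangle\le-q\big[\epsilon(1-\kappa)-NM\kappa^q\big]m^q.$$

Choose $q$ so large that the bracket is positive, and use $m^q\ge\Phi(x)/(NM)$. ■

This completes the proof of convergence. The rest of the section explains why $\delta$ had to be replaced.

### 3.1. Rest Points under the Printed Condition

Lemma 2 of Melo (2011) asserts that the slope (4) lies in $[-2\delta,0]$. Evaluating (4) at pure profiles shows that this is equivalent to $\delta_*=\delta$. The calculation there loses the last term of (3): in differentiating with respect to $\pi^{jr}$, it treats $\mathbb E(\Delta c^r_{U^r_{ik}+2})$ as constant for $k\ne i,j$. For instance, travel times $(1,2,4)$ have $2\delta=4$, but the tolled costs $(1,3,8)$ have an increment of 5. The next result shows that no other argument can rescue the printed theorem.

**PROPOSITION 1:** *For every $\eta>0$ there is a game with $\omega\delta<\eta$ in which (2) has at least three rest points. It has two identical routes, strictly increasing convex travel times, and positive but unequal Logit parameters.*

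*Proof:* Let $N=2k$, and give both routes the travel time $c_u=\max\{u,2u-k\}$, so that $\delta=2$. Set $\beta_1=\beta_2=\beta$ and $\beta_i=\beta/N$ for $i\ge3$. Then $\omega<3\beta$, and so $\omega\delta<6\beta$.

By (3), the increment $\tilde c_u-\tilde c_{u-1}$ equals $2$ for $u\le k$, equals $k+3$ for $u=k+1$, and equals $4$ for $u\ge k+2$. Let $B$ be binomial with parameters $2k-2$ and $\frac12$, and let $b=\mathbb P(B=k-1)$. As $B+2$ is symmetric about $k+1$,

$$A:=\mathbb E[\tilde c_{B+2}-\tilde c_{B+1}]=(k+3)b+3(1-b)=3+kb.$$

For $k\ge2$,

$$b^2=\prod_{j=1}^{k-1}\Big(\frac{2j-1}{2j}\Big)^2\ge\frac14\prod_{j=2}^{k-1}\frac{j-1}{j}>\frac1{4k},$$

and therefore $A>3+\frac12\sqrt k$.

For $s\in(-1,1)$, let $\pi_s$ be the profile in which player 1 takes route 1 with probability $(1+s)/2$, player 2 with probability $(1-s)/2$, and everyone else with probability $1/2$. Put $x=\bar F(\pi_s)$. This is a rest point if its Logit probabilities equal $\pi_s$.

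Conditioning on the choice of player 2 gives

$$x^{11}=-\mathbb E\tilde c_{B+1}-\tfrac{1-s}{2}A,\qquad x^{12}=-\mathbb E\tilde c_{B+1}-\tfrac{1+s}{2}A,$$

so $x^{11}-x^{12}=As$. The profile is unchanged if we exchange the two routes and also players 1 and 2. Hence $x^{21}-x^{22}=-As$, and $x^{i1}=x^{i2}$ for $i\ge3$. With two routes, $\sigma^{i1}-\sigma^{i2}=\tanh(\beta_i(x^{i1}-x^{i2})/2)$. The Logit probabilities of $x$ thus equal $\pi_s$ exactly when

$$s=\tanh(\beta As/2).$$

If $\beta A>2$, this equation has solutions $0$ and $\pm s_0$ with $0<s_0<1$, and they give three distinct rest points. It remains to take $\beta=\eta/6$ and $k\ge2$ so large that $\beta A>2$. ■

For a specific counterexample take $k=400$ and $\beta=1/6$. There are 800 players and $\omega\delta=0.99875<1$, while $\beta A>13/6>2$.

The same construction shows that the constant 1 in Theorem 1 cannot be increased. For $k=1$ we have $A=4$, $\delta_*=2$ and $\omega=\beta$, so three rest points exist as soon as $\omega\delta_*>1$. This two-player bifurcation is analyzed by Dumett and Cominetti (2018). Proposition 1 places it among indifferent players, whose presence magnifies the toll.

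## 4. Concluding Remarks

We close with two comments. First, the proofs of Lemma 1, Lemma 2 and Theorem 1 use neither convexity nor the form of the tolls. Theorem 1 therefore holds for arbitrary load-dependent tolls, with $\delta_*$ computed from the resulting costs. Moreover, the hypothesis $\omega\delta_*<1$ serves only to make $\bar C$ a contraction in the maximum norm. The proof thus applies whenever $\bar C$ is such a contraction, and in particular to every game with $\omega\delta<1$ in which the inequality of Melo's Corollary 1 holds.

Second, the counterexample uses players with different Logit parameters. We do not decide whether the printed condition $\omega\delta<1$ suffices for general convex travel times when all the $\beta_i$ are equal.

## References

ALBER, YA. I., A. N. IUSEM, and M. V. SOLODOV (1998) On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Mathematical Programming* **81**, 23–35.

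BENAÏM, M. (1999) Dynamics of stochastic approximation algorithms, in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709. Berlin: Springer, 1–68.

BORKAR, V. S., and K. SOUMYANATH (1997) An analog scheme for fixed point computation. I. Theory, *IEEE Transactions on Circuits and Systems I* **44**, 351–355.

BRAVO, M. (2016) An adjusted payoff-based procedure for normal form games, *Mathematics of Operations Research* **41**, 1469–1483.

CHEN, Z., S. T. MAGULURI, S. SHAKKOTTAI, and K. SHANMUGAM (2020) Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes, *Advances in Neural Information Processing Systems* **33**.

COMINETTI, R., E. MELO, and S. SORIN (2010) A payoff-based learning procedure and its application to traffic games, *Games and Economic Behavior* **70**, 71–83.

DUMETT, M. A., and R. COMINETTI (2018) On the stability of an adaptive learning dynamics in traffic games, arXiv:1807.01256.

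LEE, D., and H. NA (2024) A smooth polynomial Lyapunov certificate for convergence of Q-learning and its smooth variants, arXiv:2404.14442 (first posted 2024; we cite the revised version).

MELO, E. (2011) Congestion pricing and learning in traffic network games, *Journal of Public Economic Theory* **13**, 351–367.

NGUYEN, H. H., Q. NGUYEN, A. D. NGUYEN, and S. T. MAGULURI (2026) Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size, arXiv:2602.10580.

PIGOU, A. C. (1920) *The Economics of Welfare*. London: Macmillan.

TSITSIKLIS, J. N. (1994) Asynchronous stochastic approximation and Q-learning, *Machine Learning* **16**, 185–202.
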